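# An approximation scheme for the k-optimal problem with short negation-free proofs

Claude

*Autonomous unpublished manuscript*

**Abstract** The k-optimal problem asks for at most $k$ proofs of a ProbLog query whose disjunction has the largest possible probability $p^*$. The greedy algorithm of Renkens, Van den Broeck and Nijssen guarantees $(1-1/e)p^*$. We raise this guarantee to $(1-\varepsilon)p^*$, for every $\varepsilon>0$, when the proofs are listed explicitly and each is a conjunction of at most $w$ probabilistic facts. The algorithm is randomized. Its running time is a function of $w$ and $\varepsilon$ times a fixed polynomial in the input size, for any $k$ and any fact probabilities. We also show that both restrictions on the form of the proofs are needed. For proofs of unbounded length, it is NP-hard to improve on $1-1/e$ by a constant. With negated facts, the randomized Exponential Time Hypothesis excludes a polynomial-time approximation scheme already for proofs of length four.

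**Keywords** Probabilistic logic programming · Approximate inference · Approximation schemes · Hardness of approximation

## 1 Introduction

A ProbLog program (De Raedt et al. 2007) combines Prolog rules with independent probabilistic facts. A query succeeds when all facts in at least one of its proofs are true. Compiling all proofs into a Binary Decision Diagram is often too expensive, so one keeps only $k$ of them. The choice matters, because proofs that share facts tend to succeed in the same worlds.

Renkens et al. (2012) formalized this choice as the *k-optimal problem*. They showed that it is NP-hard, even for proofs of three facts. They also showed that greedy selection reaches $(1-1/e)p^*$, where $p^*$ is the best probability obtainable from $k$ proofs. Their argument uses only monotonicity and submodularity. To our knowledge, no better constant has been established for general $k$, even for proofs of length three.

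Other work on selecting proofs has different goals. Sufficient lineage (Ré and Suciu 2008) and DNF sparsification (Gopalan et al. 2013; Lovett et al. 2020) find a small formula that is close to a given one. Renkens et al. (2014) compute anytime bounds on the success probability. These methods do not compete with the best selection for a prescribed $k$.

The closest approximation schemes come from geometry. Bringmann et al. (2017) give one for choosing $k$ anchored boxes of maximum union volume in fixed dimension. Bhore et al. (2026) give one for fat convex objects in fixed dimension, and exclude one for boxes in high dimension. A proof can be viewed as an anchored box, but the dimension is then the number of facts, which is unbounded. The schemes for set systems of bounded VC-dimension (Badanidiyuru et al. 2012; Bhore et al. 2026) take time exponential in $k$.

Our main result (Theorem 4) is a randomized algorithm for explicitly listed, negation-free proofs of length at most $w$. On an input of size $|I|$, it selects at most $k$ proofs whose probability $p$ satisfies

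$$(1-\varepsilon)p^*\le p\le p^*,\qquad\text{in time}\quad \exp\!\big((2/\varepsilon)^{2^{O(w)}}\big)\cdot |I|^{O(1)} .$$

The exponent of $|I|$ is an absolute constant. The error is relative, so the guarantee remains meaningful when $p^*$ is very small. The case $w\le4$ includes both the NP-hard instances of Renkens et al. (2012) and the bounded-length path queries in their experiments.

Three lower bounds complement this result. Under standard complexity assumptions, $1-1/e$ is optimal for unbounded length (Theorem 1), no polynomial-time scheme exists for length four with negation (Theorem 2), and the time cannot be polynomial in $1/\varepsilon$ for length three (Theorem 3).

Section 2 fixes notation, Sect. 3 describes the algorithm, Sect. 4 proves the lower bounds and the guarantee, and Sect. 5 concludes.

## 2 Background

### 2.1 ProbLog

Let $F$ be a finite set of ground facts with rational probabilities $p_f\in(0,1]$. A *random world* $\omega\subseteq F$ contains each $f$ independently with probability $p_f$. For $C\subseteq F$, write $p(C)=\prod_{f\in C}p_f$. A random world conditioned on containing $C$ has the same distribution as $C\cup\omega$.

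We identify a *proof* with the set $T\subseteq F$ of facts that it uses. Its *length* is $|T|$, and it is true in $\omega$ if $T\subseteq\omega$. Negated facts occur only in Theorem 2. For a set $A$ of proofs, let $N_A(\omega)$ be the number of its members that are true in $\omega$, and let

$$\mathrm P(A)=\Pr[N_A(\omega)\ge1].$$

Computing $\mathrm P(A)$ exactly is #P-hard. It can, however, be estimated within a factor $1\pm\eta$, with failure probability $\zeta$, in time polynomial in the input size, $1/\eta$ and $\log(1/\zeta)$ (Karp et al. 1989).

### 2.2 k-Optimal

The problem of Renkens et al. (2012) is the following.

**Given:** a nonempty list $V$ of proofs, the fact probabilities, and an integer $1\le k\le|V|$.

**Find:** a set $A\subseteq V$ with $|A|\le k$ that maximizes $\mathrm P(A)$.

We denote the maximum by $p^*$. The greedy algorithm repeatedly adds the proof that increases $\mathrm P$ the most. It can lose a constant factor even on short proofs.

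*Example 1* Let $a,b,c,d$ have probability $1/2$, let $V=\{ab,bc,cd\}$, and let $k=2$. The greedy algorithm may start with $bc$, and it then reaches $3/8$. The pair $\{ab,cd\}$ reaches $7/16$.

## 3 An approximation scheme

Assume that all proofs have length at most $w$, where $w\ge1$. Fix a rational $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/27$.

The algorithm uses a number $\tau$ with $p^*\le\tau\le2p^*$. Let $p_{\max}=\max_{T\in V}p(T)$. Since $p_{\max}\le p^*\le kp_{\max}$, one of the values $2^ip_{\max}\le 2$ with $0\le i\le\lceil\log_2k\rceil$ is suitable. We try them all.

### 3.1 Intuition

We first discard proofs until the number of true proofs in a random world has a small second moment. This preserves a nearly optimal solution.

Each remaining decision, whether to select a proof, is attached to a set $C$ of at most $w$ facts. Suppose that $|C|=w$. We can estimate the effect of this decision on a few sampled worlds $C\cup Z$. To do so, we need to know the other decisions that matter in these worlds. Once $Z$ is fixed, each of them is attached to a *proper* subset of $C$.

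We therefore treat the answers to these look-ups as new unknowns. This gives a problem of the same kind, with decisions attached to at most $w-1$ facts. After $w$ such reductions, few enough unknowns remain to try all their values.

### 3.2 Filtering the proofs

Put

$$\gamma=\frac{\eta^2}{4^w},\quad R=\frac{2^{w+1}}{\gamma^2},\quad \Lambda=(2R)^{w+1},\quad H=\frac{\Lambda}{\gamma^2},\quad L=\Lambda(H+1).$$

Then $L=(2^w/\eta)^{O(w)}$ and $L\ge\max(16,4^w)$.

Algorithm 1 builds a set $U_0$ of proofs. The *load* of a set $C$ of at most $w$ facts is

$$\ell(C)=\sum_{T\in U_0,\ T\supseteq C}p(T\setminus C).$$

We call $C$ *saturated* if $\ell(C)\ge R^{w+1-|C|}$.

**Algorithm 1** *filter*$(V,\tau)$

1. Start with $U_0=\emptyset$ and scan $V$ in order of nonincreasing $p(T)$.
2. Add the current proof to $U_0$ unless it contains a saturated set.
3. End the scan as soon as $\sum_{T\in U_0}p(T)\ge H\tau$.
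4. Return $U=\{T\in U_0:p(T)\ge\eta\tau/k\}$.

### 3.3 Local problems

**Definition 1** A *local problem of rank $j$* consists of a finite set $B$ of *bits*, a *scope* $\sigma(b)\subseteq F$ of size at most $j$ for each bit $b$, and a *payoff* $\phi(\omega,x)\in[0,1]^2$ for each world $\omega$ and assignment $x\in\{0,1\}^B$.

A bit $b$ is *active* in $\omega$ if $\sigma(b)\subseteq\omega$. We require that $\phi(\omega,x)$ depend on $x$ only through the bits active in $\omega$. The *value* of $x$ is $\Phi(x)=\mathbb E_\omega\phi(\omega,x)$. The problem is *$K$-sparse* if the number $N(\omega)$ of active bits satisfies $\mathbb E N^2\le K\tau$.

Inequalities between vectors are read coordinatewise, and a scalar added to a vector is added to both coordinates.

The *initial problem* has rank $w$ and one bit $x_T$ with scope $T$ for every $T\in U$. Put $Q=L/\eta^2$ and

$$Y(\omega,x)=\sum_{T\in U,\ T\subseteq\omega}\frac{\eta\tau}{k\,p(T)}\,x_T .$$

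The payoff is

$$\phi(\omega,x)=\Big(\mathbf 1[\,x_T=1\text{ for some }T\subseteq\omega\,],\ \ 1-\frac{\min(Y(\omega,x),Q)}{Q}\Big).\tag{1}$$

The first coordinate measures the probability of the selected proofs. The second rewards selecting few of them.

### 3.4 Reducing the rank

The procedure *reduce* takes a local problem of rank $j\ge1$ and an integer $K\ge\max(16,4^w)$. It returns a list of local problems of rank $j-1$, each with a *decoder* that maps its assignments to assignments of the given problem. Put $M=K^8$ and $\rho=\tau/K^7$.

**Truncation.** Let $\psi(\omega,x)=\phi(\omega,x)$ if $N(\omega)\le K^2$, and let $\psi(\omega,x)=(0,0)$ otherwise.

**Blocks.** A *block* is a set $C$ of exactly $j$ facts that is the scope of some bit. Let $B_C$ be the set of bits with scope $C$. A block is *oversized* if $|B_C|>K^2$. The bits of oversized blocks have no effect on $\psi$. Any other block is *heavy* if $p(C)>\rho$, and *light* otherwise.

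If the heavy blocks have more than $K^8$ bits in total, the procedure returns the empty list.

**Random choices.** Assign each light block uniformly at random to one of $M$ *batches*. For each batch $t$, draw $M$ random worlds $Z_{t,1},\dots,Z_{t,M}$. All these choices are independent.

**New bits.** The set $B'$ consists of:

- a copy of every bit $b$ with $|\sigma(b)|<j$, with the same scope;
- a bit $(b,t,i)$ with scope $\sigma(b)\setminus Z_{t,i}$, for all $b,t,i$ such that this set has fewer than $j$ elements.

**Guesses.** A *guess* $g$ specifies values for the bits of the heavy blocks, and vectors $\lambda_1,\dots,\lambda_M\in\{0,\dots,K^8\}^2$. There are at most $2^{K^8}(K^8+1)^{2K^8}\le2^{K^{10}}$ guesses.

**Decoding.** Given $g$ and $y\in\{0,1\}^{B'}$, define $d_g(y)\in\{0,1\}^B$ as follows. Bits whose scope has size less than $j$ take the values of their copies. Bits of oversized blocks are zero, and bits of heavy blocks are given by $g$. A light block $C$ in batch $t$ receives the lexicographically first $a\in\{0,1\}^{B_C}$ that maximizes

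$$\Big\langle\lambda_t,\ \frac1M\sum_{i=1}^M\psi(C\cup Z_{t,i},\,z^{a,i})\Big\rangle.\tag{2}$$

Here $z^{a,i}$ equals $a$ on $B_C$, and equals $y_{(b,t,i)}$ on every other bit $b$ that is active in $C\cup Z_{t,i}$. Its remaining entries are irrelevant.

We check that these bits $(b,t,i)$ exist. If $b\notin B_C$ is active in $C\cup Z_{t,i}$, then $\sigma(b)\setminus Z_{t,i}\subseteq C$. Equality would force $\sigma(b)=C$, because $|\sigma(b)|\le j=|C|$. Thus $(b,t,i)$ exists, and its scope is a proper subset of $C$.

It follows that the decoded value of any bit $b$ depends only on bits of $y$ whose scopes lie in $\sigma(b)$. Hence

$$\phi'_g(\omega,y)=\psi(\omega,d_g(y))$$

defines a local problem of rank $j-1$ on $B'$. The procedure returns this problem for every guess $g$. Since $\psi\le\phi$, its value satisfies

$$\Phi'_g(y)\le\Phi(d_g(y)).\tag{3}$$

### 3.5 The complete algorithm

Put $K_w=\lceil2L/\eta^4\rceil$ and $K_{j-1}=K_j^{36}$ for $j=w,\dots,1$.

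**Algorithm 2** *select*$(V,k,\varepsilon)$

1. For each trial value of $\tau$, carry out steps 2–5.
2. Compute $U$ with Algorithm 1 and form the initial problem.
3. For $j=w,\dots,1$, apply *reduce* with parameter $K_j$ to every problem of rank $j$ obtained so far. Use fresh randomness in each call.
4. For each resulting problem of rank $0$ with at most $\sqrt{2K_0}$ bits, decode every assignment back to a subset of $U$.
5. Replace each subset that has more than $k$ members by a uniformly random $k$-subset of it. The resulting sets are the *candidates*.
6. Estimate $\mathrm P$ for all candidates within a factor $1\pm\eta$, with total failure probability at most $1/10$. Return a candidate with the largest estimate.

## 4 Analysis

We begin with the limits on approximation. The analysis of Algorithm 2 in Sects. 4.2–4.4 is independent of them.

### 4.1 Hardness

We use the following form of a theorem of Feige (1998), stated with equal set sizes by Ezra et al. (2024, Proposition 3.2). Fix $0<\delta<1/e$. Given $k$ and a family of subsets of a $u$-element universe, each of size $u/k$, it is NP-hard to distinguish between two cases: some $k$ sets cover the universe, or any $k$ sets cover at most a fraction $1-1/e+\delta$ of it.

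**Theorem 1** *For every $0<\varepsilon<1/e$, it is NP-hard to find at most $k$ proofs with probability at least $(1-1/e+\varepsilon)p^*$ when the length of the proofs is unbounded. This holds without negation and with all facts equally probable.*

*Proof* Take a coverage instance with universe $X$, for a rational $0<\delta<\varepsilon/3$. We may assume that $k\ge\delta^{-2}$, since exhaustive search handles smaller $k$. Put $\theta=1/(\delta u)$. Make every element a fact with probability $1/(1+\theta)$, and associate with each set $S$ the proof $X\setminus S$.

The world whose set of false facts is $Z$ has probability $\pi\theta^{|Z|}$, where $\pi=(1+\theta)^{-u}$. It satisfies the proof $X\setminus S$ exactly when $Z\subseteq S$.

Let $A$ correspond to at most $k$ sets that cover a fraction $c(A)$ of $X$. The empty $Z$ contributes at most $1$ to $\mathrm P(A)/\pi$, and the singletons contribute $c(A)/\delta$. With $y=\theta u/k=1/(\delta k)\le1$, the larger sets contribute at most $k(e^y-1-y)\le ky^2\le1$. Therefore

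$$c(A)\le\delta\,\mathrm P(A)/\pi\le c(A)+2\delta .$$

If a full cover exists, then $p^*\ge\pi/\delta$. A solution of the stated quality then has $c(A)\ge1-1/e+\varepsilon-2\delta>1-1/e+\delta$. Computing $c(A)$ thus distinguishes the two cases. □

For negation we use *free games*. Two players receive independent uniform questions $u\in X_1$ and $v\in X_2$, and answer without communicating. An explicit table lists the accepted pairs of answers for each pair of questions. The *value* is the largest achievable acceptance probability. Aaronson et al. (2014, Theorem 6 and the discussion following it) show that, under the randomized Exponential Time Hypothesis (ETH), there is a constant $\delta>0$ for which no randomized polynomial-time algorithm distinguishes value $1$ from value at most $1-\delta$.

**Theorem 2** *Assume the randomized ETH, and allow proofs to contain negated facts. There is a constant $\varepsilon_0>0$ such that no randomized polynomial-time algorithm guarantees $(1-\varepsilon_0)p^*$, even when every proof has four literals.*

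*Proof* Take a free game, with $\delta\in(0,1)$ rational. Duplicating each question of a player equally often preserves the value, so we may assume that $|X_1|=|X_2|=n$ is even. We may also assume that every pair of questions has an accepted pair of answers, since otherwise the value is below $1$.

*Construction.* Add a third set $X_3$ of size $n$. Call the $3n$ elements *vertices*, and call the $3n^2$ pairs of vertices from different sets *edges*. Give each vertex a sign $s\in\{\pm1\}$, so that the signs in each set sum to zero.

Every vertex is a fact with probability $\alpha/n$, where $\alpha=\delta/1024$. The other facts are fair coins, which we write as $\pm1$ variables. There is a coin $\xi_{u,a}$ for each question $u\in X_1\cup X_2$ and answer $a$, and a coin $\xi_e$ for each edge $e$ that meets $X_3$. The proofs are:

- $u\wedge v\wedge[\xi_{u,a}=s_us_v]\wedge[\xi_{v,b}=s_us_v]$, for $u\in X_1$, $v\in X_2$ and each pair $(a,b)$ accepted on $(u,v)$;
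- $u\wedge z\wedge[\xi_{u,a}=s_z]\wedge[\xi_{uz}=1]$, for $u\in X_1\cup X_2$, $z\in X_3$ and each answer $a$.

Set $k=3n^2$.

*One proof per edge.* Take an optimal solution with exactly $k$ proofs. Suppose that some edge has no proof, so that another has at least two. Two proofs on the same edge have no contradictory literals. Removing one of them therefore loses at most $(\alpha/n)^2(1/4-1/16)$. Adding a proof on the empty edge gains at least $(\alpha/n)^2(1-3\alpha)/4$, from the worlds in which no other vertex is true. The gain exceeds the loss, a contradiction. It thus suffices to consider sets $A$ with exactly one proof per edge.

*The probability of such a set.* Let $f_e$ be the indicator that both coin literals of the proof on $e$ hold, so that $\mathbb Ef_e=1/4$. For a question $u\in e$, suppose that this proof requires $\xi_{u,a}=s$. Let $r_{u,e}$ be $s$ times the unit vector indexed by $a$.

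For distinct edges $e,e'$ that share a question $u$, we have

$$\mathbb Ef_ef_{e'}=(1+\langle r_{u,e},r_{u,e'}\rangle)/16 .$$

If they share a vertex of $X_3$, this expectation is $1/16$. For $(u,v,z)\in X_1\times X_2\times X_3$,

$$\mathbb Ef_{uv}f_{uz}f_{vz}=(1+\langle r_{u,uv},r_{u,uz}\rangle)(1+\langle r_{v,uv},r_{v,vz}\rangle)/64 .$$

Call this triangle *consistent* if its two edges at $u$ use the same answer for $u$, and likewise at $v$. The product of the two inner products is $(s_us_vs_z)^2=1$ for a consistent triangle and $0$ otherwise. Let $\Gamma$ be the number of consistent triangles. For a question $u$, let $m_u$ be the sum of $r_{u,e}$ over its edges to other questions, and let $m'_u$ be the sum over its edges to $X_3$.

Worlds with at most two true vertices contribute the same amount for every $A$. Worlds with at least four have total probability at most $(3\alpha)^4/24\le4\alpha^4$. A given triple is the set of true vertices with probability $\pi=(\alpha/n)^3(1-\alpha/n)^{3n-3}$. Apply inclusion–exclusion within each triple. The inner products over unordered pairs of edges at $u$ sum to $(\|m_u+m'_u\|^2-2n)/2$, so

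$$\mathrm P(A)=c+\pi\left(\frac{\Gamma}{64}+\sum_{u\in X_1\cup X_2}\Big(\frac{\langle m_u,m'_u\rangle}{64}-\frac{\|m_u+m'_u\|^2}{32}\Big)\right)+\kappa(A).$$

Here $0\le\kappa(A)\le4\alpha^4$, and $c$ is computable in polynomial time from $n$ and $\alpha$ alone. Each term of the sum over $u$ is nonpositive, because $\langle m,m'\rangle\le\|m+m'\|^2/4$.

*The gap.* If the game has value $1$, use the answers of a winning strategy on all edges. Then $\Gamma=n^3$, and all $m_u$ and $m'_u$ vanish because the signs are balanced. Hence $p^*\ge\beta:=c+\pi n^3/64$.

Suppose instead that the value is at most $1-\delta$. For each $z\in X_3$, the answers on the edges at $z$ form a strategy. This strategy wins on $(u,v)$ whenever $(u,v,z)$ is consistent. Thus $\Gamma\le(1-\delta)n^3$. Since $\pi n^3\ge\alpha^3/2$,

$$p^*\le\beta-\delta\alpha^3/128+4\alpha^4=\beta-\delta\alpha^3/256 .$$

Take $\varepsilon_0=\delta\alpha^3/1024$. A $(1-\varepsilon_0)$-approximation, followed by a sampling estimate of its probability to additive error $\varepsilon_0$, distinguishes the two cases. □

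The last lower bound makes the reduction of Renkens et al. (2012) quantitative.

**Theorem 3** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm guarantees $(1-\varepsilon)p^*$ in time polynomial in $|I|$ and $1/\varepsilon$, even for negation-free proofs of length three.*

*Proof* It is NP-complete to decide whether a family of triples has $k$ disjoint members. Assume that $k\ge2$. View the triples as proofs, and give every fact probability $\alpha=1/k$. Then $k$ disjoint proofs have probability $\beta=1-(1-\alpha^3)^k$.

Two intersecting proofs both fail with probability at least $(1-\alpha^3)^2+\alpha^5-\alpha^6$. Decreasing events are positively correlated (Harris 1960). A selection that contains such a pair therefore has probability at most

$$\beta-(\alpha^5-\alpha^6)(1-\alpha^3)^{k-2}\le\beta-\alpha^5/4 .$$

Fewer than $k$ disjoint proofs have probability at most $\beta-\alpha^3(1-\alpha^3)^{k-1}\le\beta-\alpha^5/4$. With $\varepsilon=\alpha^5/8$, the algorithm would thus find $k$ disjoint triples whenever they exist. □

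### 4.2 Quality of the filtered proofs

From now on, proofs are negation-free and have length at most $w$, and $p^*\le\tau\le2p^*$.

We first show that a solution can be thinned until the sum of its proof probabilities is comparable to the probability of its disjunction. Studying the first true term under a perturbation of the world is an idea from DNF compression (Lovett et al. 2020). The version below has relative error and allows arbitrary fact probabilities.

**Lemma 1** *Every $O\subseteq V$ has a subset $O'$ such that $\mathrm P(O')\ge(1-\eta)\mathrm P(O)$ and $\sum_{T\in O'}p(T)\le4^w\mathrm P(O)/\eta$.*

*Proof* Order $O$ arbitrarily. Let $h_T$ be the probability that no proof before $T$ is contained in $T\cup\omega$. Then $T$ is the first true proof with probability $p(T)h_T$, so $\mathrm P(O)=\sum_Tp(T)h_T$.

Define $h'_T$ in the same way with all fact probabilities halved. The union of two independent worlds with halved probabilities can be coupled to lie inside $\omega$. Hence $h_T\le(h'_T)^2$. Halving cannot increase the probability of $O$, so $\sum_T2^{-|T|}p(T)h'_T\le\mathrm P(O)$. Together these give

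$$\sum_{T\in O}p(T)\sqrt{h_T}\le2^w\,\mathrm P(O).$$

Let $O'=\{T\in O:\sqrt{h_T}\ge\eta2^{-w}\}$. The displayed inequality gives the bound on $\sum_{T\in O'}p(T)$. It also gives $\sum_{T\notin O'}p(T)h_T\le\eta\mathrm P(O)$. Therefore $\mathrm P(O')\ge\sum_{T\in O'}p(T)h_T\ge(1-\eta)\mathrm P(O)$. □

In the next proof, a saturated set plays the role of the core of a robust sunflower (see Alweiss et al. 2021). We need only a variance bound.

**Lemma 2** *The output $U$ of Algorithm 1 satisfies $\mathbb EN_U^2\le L\tau$. It has a subset $A$ with $|A|\le k$ and $\mathrm P(A)\ge(1-4\eta)p^*$.*

*Proof* Adding a proof raises only the loads of unsaturated sets, each by at most $1$. At all times, therefore,

$$\ell(C)\le2R^{w+1-|C|}.\tag{4}$$

For $T\in U_0$, grouping the proofs by their intersection with $T$ gives

$$\mathbb E[N_{U_0}\mid T\subseteq\omega]=\sum_{T'\in U_0}p(T'\setminus T)\le\sum_{D\subseteq T}\ell(D)\le\Lambda .$$

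Every proof has probability at most $\tau$, so the stopping rule implies

$$\mathbb EN_{U_0}^2\le\Lambda\sum_{T\in U_0}p(T)\le\Lambda(H+1)\tau=L\tau.\tag{5}$$

This proves the first assertion.

For the second, we show that every $A\subseteq V$ with $|A|\le k$ and every $T\in V\setminus U_0$ admit a proof $T'\in U_0$ with

$$\mathrm P(A\cup\{T'\})\ge\mathrm P(A\cup\{T\})-\gamma\,p(T).\tag{6}$$

Let $J$ be the indicator that no proof of $A$ is true, and let $q(C)=\mathbb E[J\mid C\subseteq\omega]$. The function $q$ is nonincreasing under inclusion. Adding $T$ to $A$ gains $p(T)q(T)$. It is therefore enough to find $T'\in U_0$ with $p(T')\ge p(T)$ and $q(T')\ge q(T)-\gamma$.

*Case 1: $T$ was rejected because some $C\subseteq T$ was saturated.* Let $U'$ consist of the proofs containing $C$ that had been accepted at that time. Each has probability at least $p(T)$. Condition on $C\subseteq\omega$ throughout this case. Then $N_{U'}$ has mean $\mu\ge R^{w+1-|C|}$. Two proofs whose intersection is exactly $C$ are independent, so (4) gives

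$$\operatorname{Var}N_{U'}\le\sum_{T'\in U'}p(T'\setminus C)\sum_{C\subsetneq D\subseteq T'}\ell(D)\le\mu\,2^{w+1}R^{w-|C|}\le\gamma^2\mu^2 .$$

Consequently,

$$\sum_{T'\in U'}\frac{p(T'\setminus C)}{\mu}\,q(T')=\frac{\mathbb E[JN_{U'}]}{\mu}\ge q(C)-\frac{\mathbb E|N_{U'}-\mu|}{\mu}\ge q(T)-\gamma .$$

The left side is a weighted average, so a suitable $T'$ exists.

*Case 2: the scan ended before reaching $T$.* All proofs in $U_0$ have probability at least $p(T)$, and $\mu=\mathbb EN_{U_0}\ge H\tau$. By Cauchy–Schwarz, (5) and $\mathrm P(A)\le\tau$,

$$\sum_{T'\in U_0}\frac{p(T')}{\mu}\,(1-q(T'))=\frac{\mathbb E[(1-J)N_{U_0}]}{\mu}\le\frac{\sqrt{\tau\Lambda\mu}}{\mu}\le\gamma .$$

So some $T'$ has $q(T')\ge1-\gamma$. This proves (6).

Apply Lemma 1 to an optimal solution. Then use (6) to replace, one at a time, the members of the thinned solution that lie outside $U_0$. Thinning loses at most $\eta p^*$, and the replacements lose at most $\gamma4^wp^*/\eta=\eta p^*$. Finally, removing the members of $U_0\setminus U$ loses at most $k\cdot\eta\tau/k\le2\eta p^*$. □

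### 4.3 Quality of the rank reduction

The next lemma is the main step. It builds on the technique of re-deciding variables in batches from samples, which was developed for dense cut problems (Goldreich et al. 1998; see also Arora et al. 1999; Mathieu and Schudy 2008). There, the values on the sample are few enough to be guessed. Here there may be very many of them, and they become the unknowns of the next problem. To preserve both coordinates of the value, we use the potential argument of Blackwell (1956).

**Lemma 3** *Apply reduce with parameter $K\ge\max(16,4^w)$ to a $K$-sparse problem of rank $1\le j\le w$, and fix an assignment $x$ in advance. With probability at least $1-1/K$, the returned problems are $K^{36}$-sparse and there are $g$ and $y$ with*

$$\Phi'_g(y)\ge\Phi(x)-\tau/K .$$

*Proof* Since $N$ is integer-valued,

$$\sum_{\text{blocks }C}p(C)\,|B_C|\le\mathbb EN\le\mathbb EN^2\le K\tau.\tag{7}$$

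In particular, the heavy blocks have at most $K\tau/\rho=K^8$ bits, so the returned list is not empty.

*Sparsity.* The number of active bits of $B'$ satisfies

$$N'(\omega)\le N(\omega)+\sum_{t,i}N(\omega\cup Z_{t,i}).$$

The set $\omega\cup Z_{t,i}$ contains each fact $f$ independently with probability at most $2p_f$. Two scopes together have at most $2j$ facts. Expanding the square as a sum over pairs of bits gives

$$\mathbb E\,N(\omega\cup Z_{t,i})^2\le4^j\,\mathbb EN^2\le K^2\tau .$$

By Cauchy–Schwarz, the expectation of $\mathbb E_\omega N'^2$ over the samples is at most $(M^2+1)^2K^2\tau\le4K^{34}\tau$. By Markov's inequality, $K^{36}$-sparsity fails with probability at most $4/K^2$.

*Choice of $g$ and $y$.* Write $\Psi(x)=\mathbb E_\omega\psi(\omega,x)$. Let $x^0$ be $x$ with the bits of oversized blocks set to zero. Since $\Pr[N>K^2]\le\tau/K^3$,

$$\Psi(x^0)=\Psi(x)\ge\Phi(x)-\tau/K^3.\tag{8}$$

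We construct $x^1,\dots,x^M$, changing only the blocks of batch $t$ in step $t$. We also keep a vector $S_t\in\mathbb R^2$, starting from $S_0=0$, and its coordinatewise *deficit* $D_t=\max(-S_t,0)$.

For $C$ in batch $t$ and $a\in\{0,1\}^{B_C}$, let $x^{t-1}[C\leftarrow a]$ be $x^{t-1}$ with the bits of $B_C$ set to $a$. Define

$$v_C(a)=\mathbb E_\omega\,\psi(C\cup\omega,\,x^{t-1}[C\leftarrow a]),\qquad \hat v_C(a)=\frac1M\sum_{i=1}^M\psi(C\cup Z_{t,i},\,x^{t-1}[C\leftarrow a]).$$

Set $\lambda_t=\lfloor D_{t-1}/\rho\rfloor$, rounding each coordinate. Let $a_C$ be the lexicographically first maximizer of $\langle\lambda_t,\hat v_C(a)\rangle$. Obtain $x^t$ by giving every block $C$ of the batch its value $a_C$, all at once. Before this step, $C$ still has its original value $x_C$. Put

$$\Delta_t=\sum_{C\text{ in batch }t}p(C)\big(\hat v_C(a_C)-\hat v_C(x_C)\big),\qquad S_t=S_{t-1}+\Delta_t,\qquad W_t=\sum_{C\text{ in batch }t}p(C).$$

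By construction,

$$\langle\lambda_t,\Delta_t\rangle\ge0,\qquad\|\Delta_t\|_\infty\le W_t.\tag{9}$$

By (7), $\sum_tW_t\le K\tau=K^8\rho$. Thus every $\lambda_t$ lies in $\{0,\dots,K^8\}^2$.

Let $g$ consist of these vectors and the values of $x$ on the heavy blocks. Let $y$ agree with $x$ on the copied bits, and set $y_{(b,t,i)}=x^{t-1}_b$. Then expression (2) is exactly $\langle\lambda_t,\hat v_C(a)\rangle$. Hence $d_g(y)=x^M$ and $\Phi'_g(y)=\Psi(x^M)$.

It remains to compare $\Psi(x^M)$ with $\Psi(x^0)$. There are three sources of error.

*Interaction within a batch.* Let $G_t$ be defined like $\Delta_t$, with $v_C$ in place of $\hat v_C$. Equivalently,

$$G_t=\mathbb E_\omega\sum_{\substack{C\text{ in batch }t\\ C\subseteq\omega}}\big(\psi(\omega,x^{t-1}[C\leftarrow a_C])-\psi(\omega,x^{t-1})\big).$$

Let $n_t(\omega)$ be the number of terms in this sum. If $n_t\le1$, the sum equals $\psi(\omega,x^t)-\psi(\omega,x^{t-1})$, because inactive bits do not affect the payoff. Otherwise the two differ by at most $n_t+1\le2n_t(n_t-1)$ in each coordinate. Therefore

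$$\Big\|\Psi(x^M)-\Psi(x^0)-\sum_tG_t\Big\|_\infty\le E_1:=2\,\mathbb E_\omega\sum_tn_t(n_t-1).$$

Two distinct light blocks share a batch with probability $1/M$. Hence $\mathbb EE_1\le2K\tau/M\le\tau/K^3$.

*Sampling.* We have

$$\Big\|\sum_tG_t-S_M\Big\|_\infty\le E_2:=2\sum_{C\text{ light}}p(C)\max_a\|\hat v_C(a)-v_C(a)\|_\infty .$$

Condition on the batches and on the samples of the batches before $t$. This fixes $x^{t-1}$, while the $Z_{t,i}$ remain independent random worlds.

We use the standard maximal form of Hoeffding's inequality. For $m$ averages, each of $M$ independent $[0,1]$-valued variables, the expected largest absolute deviation from the mean is at most $\sqrt{\ln(2m)/(2M)}$. For a block $C$ in batch $t$ we have $m=2\cdot2^{|B_C|}$, and this bound is at most $2|B_C|/K^4$. By (7), $\mathbb EE_2\le4\tau/K^3$.

*Deficit.* The Euclidean norm $\|D_t\|$ is the distance from $S_t$ to the nonnegative quadrant. This quadrant contains $S_{t-1}+D_{t-1}$, so $\|D_t\|\le\|\Delta_t-D_{t-1}\|$. By (9) and $\|D_{t-1}-\rho\lambda_t\|_\infty\le\rho$, we have $\langle D_{t-1},\Delta_t\rangle\ge-2\rho W_t$. Thus

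$$\|D_t\|^2\le\|D_{t-1}\|^2+4\rho W_t+2W_t^2 .$$

Light blocks have $p(C)\le\rho$, so

$$\mathbb E\sum_tW_t^2\le\frac{(K\tau)^2}{M}+\sum_{C\text{ light}}p(C)^2\le\frac{\tau^2}{K^6}+\rho K\tau=\frac{2\tau^2}{K^6}.$$

Summing over $t$ gives $\mathbb E\|D_M\|^2\le8\tau^2/K^6$. Hence $\mathbb E\|D_M\|\le3\tau/K^3$.

*Conclusion.* Since $S_M\ge-\|D_M\|$, these bounds and (8) give

$$\Phi'_g(y)\ge\Phi(x)-\big(\tau/K^3+E_1+E_2+\|D_M\|\big).$$

The expression in parentheses is nonnegative and has expectation at most $9\tau/K^3$. It exceeds $\tau/K$ with probability at most $9/K^2$. Including sparsity, the failure probability is at most $13/K^2\le1/K$. □

### 4.4 The approximation guarantee

**Theorem 4** *Let $V$ be an explicit list of negation-free proofs of length at most $w$, and let $0<\varepsilon<1$. For any $k$ and any rational fact probabilities, Algorithm 2 returns a set of at most $k$ proofs. With probability at least $2/3$, the probability $p$ of this set satisfies*

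$$(1-\varepsilon)p^*\le p\le p^* .$$

*The running time is $\exp\big((2/\varepsilon)^{2^{O(w)}}\big)\cdot|I|^{O(1)}$, where the hidden constants are absolute.*

*Proof* Every candidate has at most $k$ members, so $p\le p^*$. Consider a trial with $p^*\le\tau\le2p^*$. By Lemma 2, the initial problem is $K_w$-sparse. It also has an assignment $x$ that represents a set $A$ with $|A|\le k$ and $\mathrm P(A)\ge(1-4\eta)p^*$.

*Following the reductions.* Apply Lemma 3 to $x$, then to the problem and assignment that it provides, and so on. In each call, the assignment is determined before the fresh random choices are made. Moreover, $\sum_{j=1}^w1/K_j\le2/K_w\le1/16$.

With probability at least $15/16$, we thus reach a $K_0$-sparse problem of rank $0$ with an assignment of value at least $\Phi(x)-2\tau/K_w$. In rank $0$ every bit is always active, so there are at most $\sqrt{K_0\tau}\le\sqrt{2K_0}$ bits. Step 4 therefore tries this assignment. By (3), it decodes to an assignment $x'$ of the initial problem with

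$$\Phi(x')\ge\Phi(x)-2\tau/K_w.\tag{10}$$

Let $A'$ be the set that $x'$ represents. The first coordinate of (10) gives $\mathrm P(A')\ge(1-5\eta)p^*$.

*The number of proofs.* Every $T\in U$ has $p(T)\ge\eta\tau/k$, so $Y\le N_U$. For any assignment it follows that

$$\mathbb E\max(Y-Q,0)\le\mathbb EN_U^2/Q\le\eta^2\tau .$$

Also, $\mathbb EY$ equals $\eta\tau/k$ times the number of selected proofs. Using (1) and the second coordinate of (10), we obtain

$$\frac{\eta\tau|A'|}{k}\le Q\big(1-\Phi_2(x')\big)+\eta^2\tau\le Q\big(1-\Phi_2(x)\big)+\frac{2Q\tau}{K_w}+\eta^2\tau\le\eta\tau+2\eta^2\tau .$$

Thus $|A'|\le(1+2\eta)k$.

If $|A'|>k$, then each world covered by $A'$ remains covered after step 5 with probability at least $k/|A'|\ge1-2\eta$. The expected loss is at most $2\eta\mathrm P(A')$. With probability at least $9/10$, the loss is therefore at most $20\eta\mathrm P(A')$.

When its estimates are accurate, step 6 returns a set with at least $(1-\eta)/(1+\eta)\ge1-2\eta$ times the probability of the best candidate. Altogether,

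$$p\ge(1-2\eta)(1-20\eta)(1-5\eta)p^*\ge(1-27\eta)p^*=(1-\varepsilon)p^*,$$

except with probability at most $1/16+1/10+1/10<1/3$.

*Running time.* There are $O(1+\log k)$ trials, and filtering takes time $2^{O(w)}(|I|/\varepsilon)^{O(1)}$. Each trial creates at most $\prod_{j=1}^w2^{K_j^{10}}\le2^{K_0}$ problems of each rank. Each problem has at most $|V|\prod_{j=1}^w(K_j^{16}+1)\le K_0|V|$ bits.

Payoffs are evaluated on demand. To evaluate a payoff of rank $j-1$ in a given world, we count the active bits of its parent problem. If there are more than $K_j^2$, the answer is $(0,0)$. Otherwise we decode only these active bits. By (2), this takes at most

$$K_j^2\cdot2^{K_j^2}\cdot K_j^8+1\le2^{K_j^3}$$

evaluations of the parent's payoff. Every payoff is either zero or a value of (1), so the numbers do not grow from one rank to the next. It follows that any evaluation, and hence any complete decoding, takes time $2^{O(K_0)}|I|^{O(1)}$.

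There are $2^{O(K_0)}$ candidates per trial, so step 6 fits within the same bound. Finally, $K_0=K_w^{36^w}=(2/\varepsilon)^{2^{O(w)}}$. □

The algorithm never computes the probability of a disjunction exactly. On the success event above, its final estimate divided by $1+\eta$ is itself a number between $(1-\varepsilon)p^*$ and $p^*$.

## 5 Conclusions

For explicitly listed, negation-free proofs of bounded length, the k-optimal problem has a randomized efficient polynomial-time approximation scheme. This replaces the factor $1-1/e$ by $1-\varepsilon$, for any $k$ and any fact probabilities. Under standard complexity assumptions, the result extends neither to unbounded length nor to negated facts, and the scheme cannot be made fully polynomial.

The contribution is theoretical. The dependence on $w$ and $\varepsilon$ is far too large for practical use, and we have not run experiments. Reducing this dependence is a natural next step. We also leave open whether the scheme can be derandomized, and which ratio is achievable in polynomial time for short proofs with negation.
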